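\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tY}{\tilde{Y}}

\begin{document}
\title{A Short Proof of the Unified Inner Bound for the Two-Receiver Broadcast Channel with State and Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asadi, Ong, and Johnson gave an inner bound for the two-receiver memoryless broadcast channel with i.i.d.\ states, common and private messages, and receiver message side information. It consists of five inequalities and applies to both causal and non-causal state knowledge at the transmitter. We give a short, self-contained proof of the whole bound, with one code for both kinds of state knowledge. Each codeword picks its cloud center at random from a shared pool, and the encoder sends a pair of codewords that picked the same center. The code has three size parameters. We give them in closed form, and the five inequalities appear on substitution. The proof uses no rate splitting, Fourier--Motzkin elimination, typical sets, or covering and packing lemmas. Its tools are Markov's inequality, the inequality $1/z\geq 2-z$, and the weak law of large numbers.
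\end{abstract}

\section{Introduction}
A transmitter that serves two receivers over a broadcast channel can often exploit two kinds of side information. A receiver may already hold part of the message meant for the other receiver; this is \textit{receiver message side information} (RMSI). The channel may also be driven by a random state that the transmitter observes; this is \textit{channel state information at the transmitter} (CSIT). The state is seen either symbol by symbol (the causal category) or in full before transmission (the non-causal category).

The main theorem of Asadi, Ong, and Johnson~\cite[Theorem~2]{AOJ16} is a single inner bound for both categories with RMSI. This paper gives a simpler proof of that theorem.

\subsection{Existing Results}
\subsubsection{With State}
The basic techniques are due to Shannon~\cite{Shannon} for causal CSIT and to Gelfand and Pinsker~\cite{GP} for non-causal CSIT. Jafar~\cite{Jafar} put the two capacity formulas in a common form. Without RMSI, the non-causal part of the bound was stated by Khosravi-Farsani and Marvasti~\cite[Theorem~2]{KM}.

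The proof in~\cite{AOJ16} uses a different scheme for each category. Both schemes split the private messages and combine superposition coding with Marton coding~\cite{Marton}. Their analysis invokes the packing, mutual covering, and multivariate covering lemmas~\cite{EK}. Two Fourier--Motzkin eliminations then remove four auxiliary rates in the causal category and five in the non-causal category.

\subsubsection{Without State}
With neither state nor RMSI, the bound is Marton's region in the form given by Liang and Kramer~\cite{LK}. This special case has several proofs besides the textbook one~\cite[Theorem~8.4]{EK}.

Liu, Cuff, and Verd\'u~\cite{LCV} prove a one-shot mutual covering lemma, split the private messages, and eliminate the auxiliary rates. Li and Anantharam~\cite{LA} replace mutual covering by a generalized Poisson matching lemma. Yassaee, Aref, and Gohari~\cite{YAG13} avoid covering and packing lemmas by using stochastic coders and Jensen's inequality. Their broadcast bound limits the private rate of receiver~$i$ to $I(U_i;Y_i\mid U_0)$, so splitting and elimination are still needed to reach the five inequalities.

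Random binning can take the place of rate splitting. The proof in~\cite{YAG14} bins nested sets of variables, and rests on the Slepian--Wolf theorem and a theorem on the statistics of bin indices. Muramatsu and Miyake~\cite[Section~V]{MM} use hash functions, then Fourier--Motzkin elimination, and then an equivalence theorem between rate regions.

\subsection{Contributions}
We prove the bound of~\cite{AOJ16} with state and RMSI, in both categories, without any of these intermediate results. The proof has three steps.

\underline{\textit{Step} 1:} We give each receiver a codebook whose rate is just below what it can decode. Every codeword picks its cloud center at random from a pool shared by the two codebooks. The private messages are not split.

\underline{\textit{Step} 2:} A smaller pool makes it easier to find two codewords with the same center. The two receivers and the state each impose one lower bound on the pool size, so we take the largest of the three. The three entries of this maximum give the three sum-rate inequalities, and nothing is left to eliminate.

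\underline{\textit{Step} 3:} We bound the error probability by computing one conditional mean for the encoder and one for each receiver. When the auxiliary variables are independent of the state, the state drops out of the encoder's selection rule. The same code is then causal.

The contribution is the code of Steps~1 and~2 with its explicit sizes, which we have not seen elsewhere. The pool may be viewed as a codebook counterpart of the nested binning in~\cite{YAG14}. The method of Step~3 is that of~\cite{YAG13}, with a tangent line in place of Jensen's inequality; see also the likelihood encoder of~\cite{SCP}. Sorting pairs of codewords by their overlap goes back to El~Gamal and van der Meulen~\cite{EM}, and the use of Markov's inequality at the decoder appears in~\cite{LF}. Grouping the side-information messages with the common message is the pre-coding of~\cite{AOJ15,AOJ16}.

\section{System Model}
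We use the model of~\cite{AOJ16}. The channel $p(y_1,y_2\mid x,s)$ is memoryless, and its states are i.i.d.\ with law $p(s)$. Alphabets are finite, as the typicality arguments of~\cite{AOJ16} presuppose. Appendix~B covers general alphabets with finite mutual informations. Logarithms are to base~2, and $[N]=\{1,\ldots,N\}$.

The messages $M_0,\ldots,M_4$ are independent of one another and of the states, and $M_i$ is uniform on $\cM_i=[\lceil 2^{nR_i}\rceil]$. Receiver~1 knows $M_4$ and wants $(M_0,M_1,M_3)$. Receiver~2 knows $M_3$ and wants $(M_0,M_2,M_4)$. Thus receiver~$i$ wants $(M_0,M_i,M_{i+2})$.

Put $\tY_i=(Y_i,S)$ when receiver~$i$ observes the state, and $\tY_i=Y_i$ when it does not. Likewise, put $\tilde S=S$ when the transmitter observes the state, and $\tilde S=0$ when it does not.

\begin{definition}
In a \textit{non-causal code} of length $n$, each input $X_j$ is a function of the messages and $\tilde S^n$. In a \textit{causal code}, it is a function of the messages and $\tilde S^j$. In both, receiver~$i$ estimates the messages it wants from $\tY_i^n$ and the message it knows.
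\end{definition}

\begin{definition}
A tuple $(R_0,\ldots,R_4)$ of nonnegative rates is \textit{achievable} in a category if there are codes of that category for which the average probability that either receiver errs tends to zero as $n\to\infty$.
\end{definition}

\section{Broadcast Channel with State and RMSI}
In this section we state the unified inner bound and prove it. A distribution $p(u_0,u_1,u_2\mid\tilde s)$ and a function $x=\gamma(u_0,u_1,u_2,\tilde s)$ determine the joint law
\begin{equation*}
p(s)\,p(u_0,u_1,u_2\mid\tilde s)\,p\bigl(y_1,y_2\mid\gamma(u_0,u_1,u_2,\tilde s),s\bigr).
\end{equation*}
All mutual informations refer to this law, and we abbreviate
\begin{equation*}
J=I(U_1;U_2\mid U_0)+I(U_0,U_1,U_2;S).
\end{equation*}

\begin{theorem}[Asadi, Ong, and Johnson~\cite{AOJ16}]\label{thm:main}
Suppose that, for some $p(u_0,u_1,u_2\mid\tilde s)$ and some $\gamma$,
\begin{align}
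R_0+R_1+R_3&<I(U_0,U_1;\tY_1)-I(U_0,U_1;S),\label{r1}\\
R_0+R_2+R_4&<I(U_0,U_2;\tY_2)-I(U_0,U_2;S),\label{r2}\\
R_0+R_1+R_2+R_3&<I(U_0,U_1;\tY_1)+I(U_2;\tY_2\mid U_0)-J,\label{r3}\\
R_0+R_1+R_2+R_4&<I(U_1;\tY_1\mid U_0)+I(U_0,U_2;\tY_2)-J,\label{r4}\\
2R_0+R_1+R_2+R_3+R_4&<I(U_0,U_1;\tY_1)+I(U_0,U_2;\tY_2)-I(U_0;S)-J.\label{r5}
\end{align}
Then $(R_0,\ldots,R_4)$ is achievable in the non-causal category. If moreover $p(u_0,u_1,u_2\mid\tilde s)=p(u_0,u_1,u_2)$, then it is achievable in the causal category.
\end{theorem}

In the proof, bold letters are sequences of length $n$, and $\bY_i$ stands for $\tY_i^n$. On sequences, $p$ denotes the $n$-fold product of the joint law above. We set $0/0=0$ and use the likelihood ratios
\begin{equation*}
\lambda(\mathbf a;\mathbf b)=\frac{p(\mathbf a,\mathbf b)}{p(\mathbf a)\,p(\mathbf b)},
\qquad
\rho(\bu_0,\bu_1,\bu_2,\bs)=\frac{p(\bu_0,\bu_1,\bu_2\mid\bs)}{p(\bu_0)\,p(\bu_1\mid\bu_0)\,p(\bu_2\mid\bu_0)}.
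\end{equation*}
For sequences drawn from $p$, the weak law of large numbers says that $\frac1n\log\lambda$ converges in probability to the corresponding mutual information, and $\frac1n\log\rho$ to $J$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(\textit{Code Sizes}) Let $N_i=\lceil 2^{nL_i}\rceil$ for $i=0,1,2$, where
\begin{align}
L_0&=\max\bigl\{I(U_0;\tY_2)-R_0-R_4,\;\;I(U_0;\tY_1)-R_0-R_3,\;\;I(U_0;S)\bigr\}+\delta,\label{L0}\\
L_i&=I(U_0,U_i;\tY_i)-R_0-R_i-R_{i+2}-\delta,\qquad i=1,2.\label{Li}
\end{align}
Fix $\delta>0$ so small that
\begin{equation}
L_1>I(U_0,U_1;S),\qquad L_2>I(U_0,U_2;S),\qquad L_1+L_2-L_0>J.\label{cond}
\end{equation}
This is possible because, at $\delta=0$, the first two conditions are \eqref{r1} and \eqref{r2}, while the three entries of the maximum turn the last condition into \eqref{r3}, \eqref{r4}, and \eqref{r5}, in that order.

(\textit{Codebook Construction}) For every $c=(m_0,m_3,m_4)$, draw a \textit{pool} of centers $\bu_0(c,k)$, $k\in[N_0]$, all independently from $p(\bu_0)$. Receiver~$i$ has one codeword for every triple $(c,m_i,l)$ with $l\in[N_i]$. To generate it, draw a \textit{pointer} $k$ uniformly from $[N_0]$, and then a \textit{satellite} $\bu_i$ from $p(\bu_i\mid\bu_0(c,k))$. The codeword is $(\bu_0(c,k),\bu_i)$. Given the pools, all codewords of both receivers are generated independently.

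(\textit{Encoding}) Given the messages, a pair $\ell=(l_1,l_2)$ names codeword $(c,m_1,l_1)$ of receiver~1 and codeword $(c,m_2,l_2)$ of receiver~2. If their pointers differ, the pair has weight $W_\ell=0$. Otherwise it has one center $\bu_0$ and two satellites $\bu_1,\bu_2$, and its weight is
\begin{equation*}
W_\ell=N_0\,\rho(\bu_0,\bu_1,\bu_2,\bs).
\end{equation*}
Let $Z=(N_1N_2)^{-1}\sum_\ell W_\ell$ be the average weight. The encoder selects $\ell$ with probability $W_\ell/(N_1N_2Z)$ and sends $x_j=\gamma(u_{0,j},u_{1,j},u_{2,j},\tilde s_j)$ for $j\in[n]$. If $Z=0$, it sends a fixed word.

The weights depend on $\bs$ only through $\tilde s^n$, so the encoder is valid in the non-causal category. If $p(u_0,u_1,u_2\mid\tilde s)=p(u_0,u_1,u_2)$, they do not depend on $\bs$ at all, and the encoder is causal.

(\textit{Decoding}) Receiver~$i$ examines the $|\cM_0||\cM_i||\cM_{i+2}|N_i$ codewords of its codebook that agree with the message it knows. It outputs the messages of a codeword with the largest \textit{score} $\lambda(\bu_0,\bu_i;\by_i)$.

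(\textit{Error Analysis}) Fix the messages, and let $\bar P_e$ be the error probability averaged over the random code. For each pair $\ell$ with equal pointers, generate channel outputs as if $\ell$ were sent. Let $G_\ell$ be the event that the pointers agree and that, with these outputs, the codeword named by $\ell$ has strictly the largest score at each receiver. Write $W$ and $G$ for $W_{(1,1)}$ and $G_{(1,1)}$. By symmetry among the pairs,
\begin{equation}
1-\bar P_e\;\geq\;\sum_\ell\E\Bigl[\frac{W_\ell\,\one_{G_\ell}}{N_1N_2Z}\Bigr]
=\E\Bigl[W\,\frac{\one_G}{Z}\Bigr]=\E^*\Bigl[\frac{\one_G}{Z}\Bigr],\label{tilt}
\end{equation}
where $\Prb^*$ is the original law multiplied by $W$.

We first identify $\Prb^*$. Under the original law, the probability that both pointers of $(1,1)$ equal $k$, and that the state, center, and satellites are $\bs,\bu_0,\bu_1,\bu_2$, is
\begin{equation*}
N_0^{-2}\,p(\bs)\,p(\bu_0)\,p(\bu_1\mid\bu_0)\,p(\bu_2\mid\bu_0).
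\end{equation*}
Multiplying by $W$ gives $N_0^{-1}p(\bs,\bu_0,\bu_1,\bu_2)$. So $\Prb^*$ is a probability law under which $Z>0$, the pair $(1,1)$ has a common pointer $K$, and its sequences $(\bS,\bU_0,\bU_1,\bU_2,\bY_1,\bY_2)$ have exactly the law $p$. Let $T$ consist of $K$ and these sequences. Since $T$ determines $W$, all other centers, pointers, and satellites are, given $T$, still generated by the original rule. We now compute two kinds of conditional mean.

\textit{Weights.} Given $T$, the mean of $W_\ell$ depends on how $\ell$ overlaps $(1,1)$.
\begin{itemize}
\item For $\ell=(1,1)$, it is $N_0\,\rho(\bU_0,\bU_1,\bU_2,\bS)$.
\item For $\ell=(1,l_2)$ with $l_2\neq1$, the new pointer equals $K$ with probability $1/N_0$. The mean is therefore
\begin{equation*}
\sum_{\bu_2}p(\bu_2\mid\bU_0)\,\rho(\bU_0,\bU_1,\bu_2,\bS)=\lambda(\bU_0,\bU_1;\bS).
\end{equation*}
Likewise, for $\ell=(l_1,1)$ with $l_1\neq1$, it is $\lambda(\bU_0,\bU_2;\bS)$.
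\item For $l_1\neq1$ and $l_2\neq1$, both pointers equal a given $k$ with probability $1/N_0^2$. If $k=K$, averaging $\rho$ over the two new satellites gives $\lambda(\bU_0;\bS)$. If $k\neq K$, the center is new too, and the average is~$1$. The mean of $W_\ell$ is thus $\bigl(\lambda(\bU_0;\bS)+N_0-1\bigr)/N_0$.
\end{itemize}
Averaging over $\ell$ gives $\E^*[Z\mid T]\leq1+A$, where
\begin{equation}
A=\frac{N_0\,\rho(\bU_0,\bU_1,\bU_2,\bS)}{N_1N_2}
+\frac{\lambda(\bU_0,\bU_1;\bS)}{N_1}
+\frac{\lambda(\bU_0,\bU_2;\bS)}{N_2}
+\frac{\lambda(\bU_0;\bS)}{N_0}.\label{A}
\end{equation}

\textit{Scores.} Consider a codeword that receiver~$i$ examines, other than $(c,m_i,1)$. If it uses pool $c$ and pointer $K$, its mean score given $T$ is
\begin{equation*}
\sum_{\bu_i}p(\bu_i\mid\bU_0)\,\lambda(\bU_0,\bu_i;\bY_i)=\lambda(\bU_0;\bY_i).
\end{equation*}
The expected number of such codewords is at most $|\cM_i|N_i/N_0$. Otherwise its center is new too, and its mean score is~$1$. By Markov's inequality, the probability given $T$ that some such competitor reaches the score $\lambda(\bU_0,\bU_i;\bY_i)$ is at most
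\begin{equation}
B_i=\frac{|\cM_i|N_i}{\lambda(\bU_0,\bU_i;\bY_i)}
\Bigl(|\cM_0||\cM_{i+2}|+\frac{\lambda(\bU_0;\bY_i)}{N_0}\Bigr).\label{B}
\end{equation}
Hence $\Prb^*(G\mid T)\geq1-B_1-B_2$.

\textit{Combining the two.} Since $1/z\geq2-z$ for $z>0$, we have $\one_G/Z\geq2\cdot\one_G-Z$. Therefore $\E^*[\one_G/Z\mid T]\geq1-A-2B_1-2B_2$. The left side is also nonnegative, so \eqref{tilt} yields
\begin{equation}
\bar P_e\leq\E^*\min\{1,\;A+2B_1+2B_2\}.\label{final}
\end{equation}
Apply $\frac1n\log$ to each term and take limits in probability. The four terms of $A$ give
\begin{equation*}
J+L_0-L_1-L_2,\qquad I(U_0,U_1;S)-L_1,\qquad I(U_0,U_2;S)-L_2,\qquad I(U_0;S)-L_0,
\end{equation*}
which are negative by \eqref{cond} and \eqref{L0}. By \eqref{Li}, the two terms of $B_i$ give
\begin{equation*}
-\delta\qquad\text{and}\qquad I(U_0;\tY_i)-R_0-R_{i+2}-L_0-\delta,
\end{equation*}
and the latter is at most $-2\delta$ by \eqref{L0}. Thus $A+2B_1+2B_2\to0$ in probability, and the right side of \eqref{final} tends to zero. It does not depend on the messages.

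Finally, let the encoder make its selection with one uniform variable on $[0,1]$, independent of everything else. Some value of this variable and of the codebook has average error probability at most the right side of \eqref{final}. Fixing these values gives a deterministic code of the required category.
\end{IEEEproof}

\begin{remark}
The proof allows $|\cM_i|N_i<N_0$, in which case most centers may carry no satellite for receiver~$i$. For this reason no distribution needs separate treatment. Appendix~A gives an example.
\end{remark}

\section{Special Cases}
In this section we note how the other achievability results of~\cite{AOJ16} follow from Theorem~\ref{thm:main}.

\subsection{Without RMSI}
Setting $R_3=R_4=0$ gives the causal bound~\cite[Theorem~1]{AOJ16} and the non-causal bound~\cite[Theorem~2]{KM}. In~\cite[Appendix~A]{AOJ16} it is observed that the causal scheme there is not a special case of the non-causal one, because the latter tests joint typicality with the whole state sequence. Here the causal scheme is an instance of the non-causal scheme at every block length.

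\subsection{Degraded Channels}
Let $U_2$ be constant. Then \eqref{r1} follows from \eqref{r3}, and \eqref{r5} is the sum of \eqref{r1} and \eqref{r2}. The remaining inequalities \eqref{r2}--\eqref{r4} give the direct parts of the capacity results~\cite[Theorems~3--5]{AOJ16}. We do not revisit their converses.

\section{Conclusion}
We proved the inner bound of Asadi, Ong, and Johnson for causal and non-causal CSIT with one code and one error estimate. Letting each codeword choose its center from a pool removes rate splitting. Choosing the pool size as a maximum of three terms removes Fourier--Motzkin elimination, and shows that the three sum-rate inequalities come from the two receivers and the state.

\section*{Appendix A}
We show by example that the usual route involves a step beyond elimination. The causal scheme of~\cite{AOJ16} needs nonnegative auxiliary rates with $R_1'+R_2'>I(U_1;U_2\mid U_0)$ and $R_{i2}+R_i'<I(U_i;\tY_i\mid U_0)$ for $i=1,2$. These force
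\begin{equation}
I(U_1;U_2\mid U_0)<I(U_1;\tY_1\mid U_0)+I(U_2;\tY_2\mid U_0),\label{extra}
\end{equation}
which does not follow from \eqref{r1}--\eqref{r5}.

Indeed, let $S$ be constant, let $Y_1=Y_2=X=U_0$ be uniform on four letters, and let $U_1=U_2$ be a fair bit independent of $U_0$. The right sides of \eqref{r1}--\eqref{r5} are $2,2,1,1,3$, so all five rates may be taken to be $1/5$. Yet \eqref{extra} reads $1<0$. To reach these rates, that scheme must change to other auxiliary variables.

Our code applies as it stands. It has $L_0=8/5+\delta$ and $L_1=L_2=7/5-\delta$, and \eqref{cond} holds for $0<\delta<1/15$. Here $R_i+L_i<L_0$, so most centers carry no satellite.

\section*{Appendix B}
We show that Theorem~\ref{thm:main} also holds for standard Borel alphabets and measurable $\gamma$, provided that $J$, $I(U_0,U_1;\tY_1)$, and $I(U_0,U_2;\tY_2)$ are finite.

Let $Q=P_{U_0}P_{U_1\mid U_0}P_{U_2\mid U_0}$, so that $J=D(P_{U_0U_1U_2S}\,\|\,Q\times P_S)$. Define $\rho$ as the product over the $n$ letters of $dP_{U_0U_1U_2S}/d(Q\times P_S)$. Choose a version that depends on $s$ only through $\tilde s$, and not at all in the causal category. Define each $\lambda$ in the same way, from the density of a joint law with respect to the product of its marginals. All the divergences involved are finite. Hence these densities exist and have integrable logarithms under the joint law, and the weak law of large numbers applies.

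Each average computed in the proof says that integrating a density over some variables of its reference law gives the density of the marginal. This holds almost everywhere under the reference law, and so almost surely under the joint law by absolute continuity. With sums over sequences read as integrals, the proof is unchanged.

\end{document}
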